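# Cyclic, Permuted, Uniform and Greedy Coordinate Descent Can Have Unrelated Convergence Rates on Ramp-LPSVM with the Linear Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Xi et al. (Neural Process Lett 43:887–903, 2016) train the ramp loss linear programming support vector machine by coordinate descent from a C-SVM solution. They analyse a cyclic order of the coordinates and implement a random one. We show that the rate under one order need not say anything about the rate under another. Prescribe four log-convex rates that decrease to zero no faster than $4^{-k}$: one for all fixed cyclic orders, one for random permutations, one for uniform sampling and one for the rule of largest decrease. We construct a data set, whose size does not depend on the rates, on which each order converges to a global minimizer at its own prescribed rate. The rates are attained up to constant factors in value and time, with high probability for the random orders. The setting is the linear kernel, fixed regularization parameters and exactly solved subproblems. In particular, every cyclic order can converge Q-linearly while both random orders converge arbitrarily slowly. For rational data the separation can be exponential in the bit length, and over any finite horizon it persists on an open set of data sets.

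**Keywords** Support vector machines · Ramp loss · Coordinate descent · Order of coordinates · Lower bounds

## 1 Introduction

The support vector machine of [5], called C-SVM below, combines the hinge loss with a quadratic regularizer. Truncating the loss limits the penalty paid for an outlier [4], and an $l_1$ penalty on the kernel coefficients encourages sparsity. Huang et al. [9] joined these two changes in the ramp loss linear programming support vector machine (ramp-LPSVM), whose objective is piecewise linear. Xi et al. [18] minimize it one variable at a time, starting from C-SVM. They state their algorithm for the cyclic order and assert Q-linear convergence of its objective values. Their implementation uses a uniformly random order instead [18, Sect. 3.3]. We ask how much of a convergence result can survive such a change.

For smooth problems the effect of the order has been studied closely. Luo and Tseng [11] prove linear convergence for a broad convex class, and Gladin and Ibodova [7] give global rates for the cyclic order on SVM duals. Sun and Ye [14] exhibit quadratics in $N$ variables on which the cyclic order is slower than sampling by a factor of order $N^2$. Lee and Wright [10] show that random permutations repair this example, and a tight worst-case analysis of random permutations appears in [15]. In the other direction, Gürbüzbalaban et al. [8] find quadratics on which the cyclic order beats sampling. Nutini et al. [12] compare greedy and random selection. For strongly convex problems these are comparisons between linear rates.

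Less is known when the nonsmooth terms couple the variables. It is classical that the method may stop at a nonoptimal point [17]. For a maximum of affine functions, Voráček and Werner [16] prove that bounded iterates of a cyclic method converge, and that a step tolerance $\eta$ is met within $O(1/\eta)$ iterations. Related negative results include nonconvergent iterates for smooth convex functions [2] and arbitrarily slow alternating projections in infinite dimension [1]. We know of no earlier result that prescribes different rates for different orders on one problem.

In this paper we prove such a result for ramp-LPSVM with the linear kernel, fixed parameters and exactly solved subproblems. The cyclic, permuted, uniform and greedy orders can be given any four log-convex rates no faster than $4^{-k}$, up to constants, on a data set of fixed size. All four converge to a global minimizer, so the separation is not caused by poor local solutions.

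The idea is to let the iterates run a small program. The program finds out which order is driving it and then releases the remaining objective value at the corresponding speed. We describe it in the language of continuous Petri nets and reaction networks [3,6]. The device of storing a digit sequence in the base 4 expansion of one real number comes from Siegelmann and Sontag [13].

Section 2 fixes the algorithm and the four orders. The data sets are built in Sect. 3, which includes a small example. Section 4 proves the main theorem and its consequences, and Sect. 5 concludes.

## 2 Coordinate Descent for Ramp-LPSVM

### 2.1 The Algorithm

Let $(x_i,y_i)$, $i=1,\dots,m$, be samples with $y_i\in\{-1,+1\}$. Put $z_i=y_ix_i$ and $(a)_+=\max\{a,0\}$. With the linear kernel, ramp-LPSVM minimizes

$$f(\xi)=\mu\sum_{i=1}^m\alpha_i+\frac1m\sum_{i=1}^m\min\bigl\{1,(1-\langle w,z_i\rangle-y_ib)_+\bigr\},\qquad w=\sum_{i=1}^m\alpha_iz_i, \tag{1}$$

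over $\xi=(\alpha,b)$ with $\alpha\ge0$. We call $\langle w,z_i\rangle+y_ib$ the *margin* of sample $i$, and we write $f^*$ for the global minimum.

A *C-SVM start* consists of optimal dual coefficients $\alpha$ and an optimal offset $b$ for

$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^m(1-\langle w,z_i\rangle-y_ib)_+. \tag{2}$$

Throughout, $\mu=1/m$ and $C=1$.

> **Algorithm 1.** Coordinate descent for ramp-LPSVM, after [18].
>
> Let $\xi_0$ be any C-SVM start. Obtain $\xi_{k+1}$ from $\xi_k$ by repeating the following $m+1$ times.
> - Select one of the $m+1$ variables.
> - Minimize $f$ over that variable, and accept the new value if $f$ strictly decreases.

The passage from $\xi_k$ to $\xi_{k+1}$ is an *outer iteration*. We omit the stopping test and study $\Delta_k=f(\xi_k)-f^*$.

The subproblem in [18] is also treated by linearizing the concave part of the loss. All our results hold for that variant too, provided that the linearized subproblems are solved exactly.

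### 2.2 Four Orders

We consider the following selection rules.

- **Cyclic.** Every outer iteration uses the same permutation of the variables. Our statements hold for all $(m+1)!$ choices.
- **Permuted.** Every outer iteration uses an independent, uniformly random permutation.
- **Uniform.** All selections are independent and uniform.
- **Greedy.** A variable giving the largest decrease of $f$ is selected, with ties broken arbitrarily.

The second and third rules cover both readings of the random order in [18].

## 3 Construction of the Data Sets

### 3.1 Reduction to a Convex Function

We first show that Algorithm 1 can reproduce coordinate descent on a convex function

$$\Phi(t)=1-\sum_{j=1}^Nt_j+\sum_{i=1}^H(\langle a_i,t\rangle-s_i)_+,\qquad t\in\mathbb R^N,\quad s_i\ge0. \tag{3}$$

**Proposition 1** *Suppose that $\Phi\ge0$ and that $\Phi$ has a zero in $[0,1]^N$. Suppose also that every point reachable from $0$ by exact coordinate minimizations lies in $[0,1]^N$ and has a unique minimizer along each coordinate. Then there is a data set with $N+2$ features on which Algorithm 1 behaves as follows, for every C-SVM start and every sequence of selections.*

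1. *There are $N$ coefficients equal to $1-t_1,\dots,1-t_N$, where $t$ starts at $0$. Selecting the $j$th of them minimizes $\Phi$ over $t_j$.*
2. *Each coefficient of a second group, the pins, becomes zero when it is first selected. No other variable changes.*
3. *If $\Pi$ is the current sum of the pin coefficients, then $m(f-f^*)=\Phi(t)+\Pi$.*

*The number $m$ depends only on $N$, $H$ and an upper bound on the $\|a_i\|$ and $s_i$.*

*Proof* Let $1/\varepsilon$ be a sufficiently large integer. Its size and all constants in $O(\cdot)$ depend only on the quantities just listed. Use the orthonormal basis $e_0,\dots,e_{N+1}$, place $a_i$ in the span of $e_1,\dots,e_N$, and put $\zeta_i=s_i-\langle a_i,\mathbf 1\rangle$.

The samples are given in Table 1. For any feasible $\xi$, let $1-t_j$ be the coefficient of mover $j$. Let $\Gamma$ be the sum of the gauge coefficients and $\varepsilon^{-4}G$ the sum of the anchor coefficients.

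**Table 1** The samples

| Type | Copies | $y$ | $z=yx$ | Margin when $\Gamma=0$ |
|---|---|---|---|---|
| Pin | $\varepsilon^{-5}$ | $+1$ | $0$ | $b$ |
| Anchor | $\varepsilon^{-5}$ | $-1$ | $\varepsilon^2e_0$ | $G-b$ |
| Mover $j\le N$ | $1$ | $-1$ | $\varepsilon e_j$ | $\varepsilon^2(1-t_j)-b$ |
| Gauge $i\le H$ | $\varepsilon^{-3}$ | $+1$ | $\varepsilon^2(a_i+e_{N+1})+\frac12\varepsilon^5\zeta_ie_0$ | $b+\varepsilon^3(\langle a_i,\mathbf 1-t\rangle+\zeta_iG/2)$ |

Put $J=mf$ and $J_0=2\varepsilon^{-4}+2N-1$. Call the set $\{\Gamma=0,\ G=2,\ b=1\}$ the *slice*. Consider a point of the slice whose mover coefficients sum to at most $2N$. Every mover has a negative margin there, and gauge $i$ has the positive margin $1-\varepsilon^3(\langle a_i,t\rangle-s_i)$. Hence

$$J=\Pi+J_0+\Phi(t). \tag{4}$$

We claim that every feasible point satisfies

$$J-\Pi\le J_0+1\quad\Longrightarrow\quad J\ge\Pi+J_0+\Phi(t),\ \text{strictly if the point is off the slice.} \tag{5}$$

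We prove this by moving the point to the slice without changing $t$ or $\Pi$.

First set the gauge coefficients to zero. The inner products of a gauge with a pin, an anchor, a mover and a gauge are $0$, $O(\varepsilon^7)$, $O(\varepsilon^3)$ and $O(\varepsilon^4)$. The loss is 1-Lipschitz, so the total loss changes by $O(\varepsilon)\Gamma$, while $\sum\alpha_i$ falls by $\Gamma$. Thus $J$ strictly decreases if $\Gamma>0$.

Next write $b=1+p$ and $G-b=1+p'$. Both margins are positive, since otherwise the loss would be at least $\varepsilon^{-5}>J_0+1$. The anchor coefficients and the losses of pins and anchors therefore add up to

$$2\varepsilon^{-4}+\varepsilon^{-4}(p+p')+\varepsilon^{-5}\bigl((-p)_++(-p')_+\bigr)\ \ge\ 2\varepsilon^{-4}+\varepsilon^{-4}(|p|+|p'|).$$

Resetting $(G,b)$ to $(2,1)$ changes the other losses by $O(\varepsilon^{-3})(|p|+|p'|)$. So it strictly decreases $J$ unless $p=p'=0$. At the resulting point the mover coefficients sum to at most $J_0+1-2\varepsilon^{-4}=2N$, and (4) gives (5). Together with the assumptions on $\Phi$, (4) and (5) show that $mf^*=J_0$.

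We now identify the C-SVM starts. Take the slice point with $t=0$, equal anchor coefficients, and equal pin coefficients of sum $2\varepsilon^{-4}+N$. Then $\sum y_i\alpha_i=0$. The movers have coefficient $1$ and margin below $1$. The gauges have coefficient $0$ and margin at least $1$. The pins and anchors have coefficients in $(0,1)$ and margin $1$. These are the optimality conditions of (2).

The optimal $w$ is unique, and complementary slackness at a pin forces $b=1$. For any optimal $\alpha$, the last coordinate of $w$ gives $\Gamma=0$, and the other coordinates give $t=0$ and $G=2$. So every C-SVM start lies on the slice with $t=0$.

Consider finally an update at a slice point whose $t$ is reachable, so that $\Phi(t)\le1$. Changing $b$, an anchor coefficient or a gauge coefficient leaves the slice, and by (5) this strictly increases $J$. A pin coefficient enters $J$ only through $\Pi$, so it is set to zero. For mover $j$, (4) and (5) show that the unique best value is the one that minimizes $\Phi$ over $t_j$.

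The margins are nonzero and have the same signs before and after each of these updates. The linearized objective therefore majorizes $f$ and agrees with it at the unique minimizer of the subproblem. Hence it has the same unique minimizer. □

### 3.2 A Small Example

We build functions of the form (3) from *nets*. The state of a net is a vector $u$. Its coordinates are called *places*, and we identify a place with its content. A *transition* is a vector $v_j$. For instance, $P+P'\to\frac12P''$ has entry $-1$ at its *inputs* $P,P'$ and entry $\frac12$ at $P''$. *Firing* it by an amount $\theta$ adds $\theta v_j$ to $u$.

Choose costs $c\ge0$ such that each *profit* $\pi_j=-\langle c,v_j\rangle$ is positive, and let

$$\Psi(u)=\langle c,u\rangle+M\sum_{\text{places }P}(-P)_+, \tag{6}$$

where $M$ exceeds all costs and profits. Then $\Psi\ge0$. At a state $u\ge0$, moving backwards along $v_j$ increases $\Psi$. Moving forwards decreases it until an input is empty and increases it afterwards. Exact minimization along $v_j$ thus fires the transition by its smallest input.

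If $u^0\ge0$ and $\langle c,u^0\rangle=1$, then

$$\Phi(t)=\Psi\Bigl(u^0+\sum_jt_jv_j/\pi_j\Bigr) \tag{7}$$

has the form (3). Along any run $t$ is nondecreasing, and $\sum_jt_j=1-\langle c,u\rangle\le1$. So $t$ stays in $[0,1]^N$ and converges.

**Theorem 1** *There is a rational data set with six features on which every cyclic order satisfies $\Delta_{k+1}\le\frac56\Delta_k$ for all $k$. On the same data set, the permuted and uniform orders almost surely come to rest, after finitely many steps, at a point with $f>f^*$.*

*Proof* Take places $\mathrm{go},\mathrm{race},F,U,V$ with costs $1,2,2,0,0$, take $M=3$, and use the transitions

$$\begin{aligned}&S:\ \mathrm{go}+F\to\tfrac12\,\mathrm{race},&&A:\ \mathrm{race}\to\mathrm{go}+U,\\&E:\ \mathrm{go}+U+V\to0,&&B:\ \mathrm{race}\to\mathrm{go}+V.\end{aligned}$$

The profit of $S$ is $2$ and the other profits are $1$. Start with $\mathrm{go}=\frac15$, $F=\frac25$ and the other places empty.

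Until $E$ fires, exactly one of go and race is nonempty. If its content is $\theta$, then $F=2\theta$, and each of $U,V$ is either empty or at least $\theta$. Thus $\Psi\le6\theta$, and the next firing decreases $\Psi$ by at least $\theta$.

Under a cyclic order, race is always emptied by whichever of $A,B$ comes first after $S$. One of $U,V$ therefore stays empty, and $E$ never fires. Every outer iteration contains a firing, so it multiplies $\Psi$ by at most $\frac56$. The limit of $t$ is then a zero of $\Phi$, and Proposition 1 applies. The pins vanish in the first outer iteration, which proves the first assertion.

Now suppose that the four transitions are selected in the sequence $(A,B,E,S)$, $(A,B,E,S)$, $(B,A,E,S)$. Unless $E$ fires earlier, the first block leaves race nonempty, the second fills $U$, and the third fills $V$ and fires $E$. Under either random order this sequence occurs almost surely. After $E$ fires, go and race are empty. No further firing is possible, and $\Psi=2F>0$. □

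### 3.3 A Net with Four Speeds

We now enlarge the net so that it recognizes all four orders and adjusts its speed to each. For every $\sigma\in\{0,1\}^2$ fix digits $d^\sigma_0,d^\sigma_1,\ldots\in\{-1,+1\}$, infinitely many of which equal $+1$.

The state has the following coordinates.

- There are four *tapes* $X_\sigma$. They may have either sign, have cost zero, and are not counted as places.
- There are two fuel places $F_1,F_2$.
- There are six test places: go, race, $\mathrm{win}_A$, $\mathrm{win}_B$, up and down.
- There are finitely many *control places*. Exactly one is nonempty at any time, and its content is denoted by $\theta$.

The nonempty control place records the position in Algorithm 2 below. It also records a *mode* $\sigma\in\{0,1\}^2$ and, where needed, a word $h$ of length at most three or one stored digit. An instruction is a transition from one control place to the next, with a separate copy for each value of the recorded information. Four further transitions exist in a single copy:

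$$S:\ \mathrm{go}\to\mathrm{race},\qquad A:\ \mathrm{race}\to\mathrm{win}_A,\qquad B:\ \mathrm{race}\to\mathrm{win}_B,\qquad T:\ \mathrm{up}\to\mathrm{down}.$$

A *branch on $Y$* has its own three control places $\beta,\beta^+,\beta^-$ and two *branch transitions* $\beta\to\beta^\pm$. Here $Y$ is a linear form in $u$ that no branch transition changes. Transitions other than $T$ and the branch transitions are called *ordinary*. Each of $\beta^\pm$ is left by a single ordinary transition.

A transition is *enabled* if all its inputs are nonempty. For $\beta\to\beta^\pm$ we require in addition that $\pm Y>0$.

Initially a control place init contains $\theta_0$, and all other coordinates are zero. Its only transition is

$$\mathrm{init}\to\mathrm{begin}_{(0,0)}+2F_1+\sum_\sigma\Bigl(2\sum_{i\ge0}d_i^\sigma4^{-i}\Bigr)X_\sigma. \tag{8}$$

This is the only transition that depends on the digits. We count its firing as part of round $0$.

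> **Algorithm 2.** One round of the net. Every firing is by the amount $\theta$.
>
> **1. Test.** Fire $\mathrm{begin}_\sigma\to Q_{\sigma,\emptyset}+\mathrm{go}+\mathrm{up}$.
> - For a word $h$ over $\{A,B\}$ with $|h|\le2$ and a letter $l$, there is a recording transition $Q_{\sigma,h}+\mathrm{win}_l\to Q_{\sigma,hl}$. It also produces go if $|h|<2$.
> - For $|h|=3$, two transitions lead to Step 2. One has inputs $Q_{\sigma,h}$ and down, and the other has inputs $Q_{\sigma,h}$ and up.
> - Both set the first bit of $\sigma$ to $1$ if $h\notin\{AAA,BBB\}$. The one that consumes up also sets the second bit to $1$. Otherwise the bits are kept.
>
> **2. Read.** For each of the four tapes $X$ in turn, branch on $Y=X$. Leave $\beta^\pm$ by a transition with entry $\mp2$ at $X$. Store the sign found on the tape of the current mode.
>
> **3. Burn.** Skip this step if the stored sign is $-1$. Otherwise branch on $Y=2F_1-(\beta+\beta^++\beta^-)$, and leave $\beta^+$ by the return transition $\beta^++F_1\to\beta+\frac12F_2$. From $\beta^-$ pass to a second loop of the same kind with $F_1,F_2$ exchanged, and then to Step 4.
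>
> **4. Shrink.** Fire $\mathrm{end}_\sigma\to\frac14\,\mathrm{begin}_\sigma$.

Let enabled transitions be fired in any order. We claim that when Step 1 of round $n$ begins, $F_2$ and the test places are empty and

$$\theta=4^{-n}\theta_0,\qquad F_1=\rho_n\theta,\qquad X_{\sigma'}=2\theta\sum_{i\ge0}d^{\sigma'}_{n+i}4^{-i}\quad\text{for all }\sigma', \tag{9}$$

where $\rho_0=2$, and $\rho_{n+1}$ equals $\rho_n$ after a burn and $4\rho_n$ after a skip.

This follows by induction. Step 1 runs three races between $A$ and $B$ and leaves the test places empty. In Step 2, the tape $X_{\sigma'}$ has sign $d_n^{\sigma'}$ and modulus at least $\frac43\theta$, and its leading term is removed. In Step 3, the first loop makes $\rho_n$ passes and the second makes $\rho_n/2$, which leaves $F_1=\rho_n\theta/4$. Step 4 divides $\theta$ by four.

The same inspection gives three facts.

- Some transition is always enabled.
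- The smallest input of an enabled transition is $\theta$.
- Whenever the control is at one of the three places of a branch, $|Y|\ge\theta$.

To enforce the branch conditions, we add to (6) the convex term

$$g(u)=\sum_{\text{branches}}\bigl[(\beta^+-Y)_++(\beta^-+Y)_+\bigr].$$

From now on $\Psi$ includes $g$.

**Proposition 2** *There are rational $c$, $M$ and $\theta_0$, independent of the digits, with the following properties.*

1. *At every state reached by the net, $\Psi$ has a unique minimizer along each $v_j$. It is the firing by $\theta$ if $j$ is enabled, and the current state otherwise.*
2. *A firing decreases $\Psi$ by $\theta/2$ for a branch transition, by $\theta$ for $T$, and by at least $2\theta$ for an ordinary transition. The decrease is larger for $A$ than for $B$.*
3. *Throughout round $n$, $\Psi$ is within an absolute constant factor of $\rho_n4^{-n}$.*
4. *The function (7) satisfies the hypotheses of Proposition 1.*

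*Proof* The tape entries in (8) have modulus at most $\frac83$. So there is an absolute integer $\Lambda$ that bounds the modulus of the slope of $g$ along every $v_j$.

We first choose provisional costs. Give go, race, $\mathrm{win}_B$, $\mathrm{win}_A$ the costs $4,3,2,1$. Give up and down cost $0$, and give $F_1,F_2$ cost $2$.

For the control places, identify the three places of each branch, and ignore init, the return transitions and the shrink transitions. The remaining control graph is acyclic. For a large integer $D$ we can therefore assign integer costs in $[D,2D]$ that drop by at least $5$ along each edge. Give init the cost $2D+5$. Every ordinary transition now has profit at least $1$. In particular, a return has profit $2-1$ and a shrink has profit at least $D/2$. The other transitions have profit $0$.

Multiply all costs by $\Lambda+3$. Then add $\frac12$ to the cost of each entry place $\beta$ of a branch, and add $1$ to the cost of up. The profits become $\frac12$ for branch transitions, $1$ for $T$, and at least $\Lambda+2$ for ordinary transitions. Moreover $\pi_A>\pi_B$. Choose an integer $M$ larger than every cost and every $\pi_j+\Lambda$, and put $\theta_0=1/c_{\mathrm{init}}$.

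Suppose that $j$ is enabled. No place becomes negative during a step of length at most $\theta$. On this interval the slope of $\Psi$ is at most $-2$ if $j$ is ordinary. The transitions $T,A,B$ do not change $g$. Neither does an enabled branch transition on this interval, because $\pm Y\ge\theta$. Beyond $\theta$ an input becomes negative, and the slope is at least $M-\pi_j-\Lambda>0$. By convexity $\theta$ is the unique minimizer, and assertion 2 follows.

Suppose that $j$ is not enabled. If an input is empty, the forward slope is positive by the choice of $M$. Otherwise $j$ is the wrong side of a branch. Its term in $g$ then grows with slope $1$, which exceeds its profit.

A backward step along an ordinary transition or $T$ increases $\Psi$, because the profit outweighs any change of $g$. A backward step along $\beta\to\beta^\pm$ incurs the penalty $M$ if $\beta^\pm$ is empty. If $\beta^\pm=\theta$, then $\pm Y\ge\theta$, so $g$ is unchanged and $\Psi$ again increases. This proves assertion 1.

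After (8) has fired, we have $F_1+F_2\ge\rho_n\theta/4$ throughout round $n$, and all coordinates of $u$ are $O(\rho_n\theta)$. Since $\Psi$ is Lipschitz and vanishes at $0$, assertion 3 follows. Before (8) fires, $\Psi=1$.

Finally, $\Psi\ge0$ and all its hinge terms vanish at $u^0$, so (7) has the form (3). As in Sect. 3.2, $t$ is nondecreasing and stays in $[0,1]^N$. Along any infinite sequence of firings the mode is eventually constant, so there are infinitely many burns. Hence $\rho_n4^{-n}\to0$, and the limit of $t$ is a zero of $\Phi$. □

We apply Proposition 1 to this function. The resulting numbers of samples and features are absolute constants.

## 4 Convergence Analysis

### 4.1 Recognizing the Order

The two bits of the mode separate the four orders as in Table 2.

**Table 2** Final mode under each order

| Order | Races within a test sometimes have different winners | $T$ sometimes misses a whole test | Mode |
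|---|---|---|---|
| Cyclic | no | no | $(0,0)$ |
| Permuted | yes | no | $(1,0)$ |
| Greedy | no | yes | $(0,1)$ |
| Uniform | yes | yes | $(1,1)$ |

**Proposition 3** *Under each order there is, almost surely, a first round $n_0$ from whose Step 2 onwards the mode is the one in Table 2. For the cyclic and greedy orders, $n_0=0$. For the random orders, $\Pr(n_0\ge n)\le(1-p)^n$, where $p>0$ is an absolute constant.*

*Proof* Some transition is always enabled, so under each order all rounds are completed almost surely.

Suppose first that every outer iteration is a permutation. The three firings of $S$ in a test then lie in three different outer iterations. The middle one contains a selection of $T$. So up is emptied before the test ends, and the second bit remains $0$.

Under a cyclic order, every race is won by whichever of $A,B$ comes first after $S$. Hence the first bit also remains $0$.

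For the permuted order, fix permutations $P_A$ and $P_B$ that begin with $(S,A,B)$ and $(S,B,A)$, respectively. Consider the end of the outer iteration in which $S$ first fires in a given round. With conditional probability $((m+1)!)^{-3}$, the next three permutations are $P_A,P_B,P_A$.

- If the first race has already been recorded, the other two are then won by $A$ and $B$.
- Otherwise the first of these permutations completes and records it, and the other two races are won by $B$ and $A$.

In both cases the first bit is set. The corresponding moment of the next round comes at least three outer iterations later, so the probability bound can be iterated.

For the uniform order, consider the ten selections after the first firing of Step 1. With conditional probability $(m+1)^{-10}$ they run and record three races with winners $A,B,A$, and then choose the exit that consumes up. This sets both bits.

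Under the greedy order, some ordinary transition is enabled at every moment of a test. By Proposition 2, $T$ is never selected and $A$ wins every race. The mode becomes $(0,1)$ in the first test and stays there. □

### 4.2 Prescribed Rates

Call $R:[0,\infty)\to(0,1]$ *admissible* if it is continuous, log-convex and strictly decreasing to $0$, with $R(0)=1$ and $R(1)\ge\frac14$. Examples are $4^{-k}$, $4^{-\sqrt k}$, $(1+k)^{-1}$ and $1/\ln(e+k)$.

**Theorem 2** *There are absolute constants $m$ and $N$, and for each $\delta\in(0,1)$ a constant $K=K(\delta)$, with the following property. Assign an admissible rate to each of the four orders. Then there is a data set of $m$ samples with $N+2$ features, independent of $\delta$, on which Algorithm 1 satisfies*

$$\frac1K\,R(Kk)\ \le\ \Delta_k\ \le\ K\,R(k/K)\qquad\text{for all }k\ge0, \tag{10}$$

*where $R$ is the rate assigned to the order in use. Here the kernel is linear, $\mu=1/m$, $C=1$, and the C-SVM start is arbitrary.*

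*The bounds hold for every cyclic and every greedy run, and with probability at least $1-\delta$ for each random order. Under all four orders $\xi_k$ converges to a global minimizer of (1), almost surely in the random cases.*

*Proof* Fix an order and its rate $R$. We choose the digits $d_n$ of the tape that Table 2 associates with this order.

Define $\tau_j$ by $R(\tau_j)=4^{-j}$. Since $-\log R$ is concave and increasing, the increments $D_j=\tau_{j+1}-\tau_j$ are nondecreasing, and $D_0\ge1$. Put $q_j=\lfloor\log_4D_j\rfloor$. Number the digits $+1$ by $j=0,1,\dots$, and let exactly $q_j$ digits $-1$ precede the one numbered $j$. Doing this for all four tapes defines the data set.

Let $\nu_n$ be the number of digits $-1$ among $d_0,\dots,d_{n-1}$. Put $\lambda_n=4^{\nu_n}$ if $d_n=+1$, and $\lambda_n=1$ otherwise. With $j=n-\nu_n$ we have

$$\sum_{i<n}\lambda_i\ \ge\ \sum_{i<j}4^{q_i}\ \ge\ \frac{\tau_j}4,\qquad\sum_{i\le n}\lambda_i\ \le\ q_j+\sum_{i\le j}4^{q_i}\ \le\ 2\tau_{j+1}. \tag{11}$$

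By Proposition 3 the net obeys this tape from round $n_0$ on. So $\rho_n/2$ is within a factor $4^{n_0}$ of $4^{\nu_n}$ for every $n$. A round with a burn has $\Theta(\rho_n)$ firings, and any other round has $\Theta(1)$.

Put $\kappa=K_04^{n_0}$ with a large absolute constant $K_0$. The number of firings in round $n$ is then within a factor $\kappa$ of $\lambda_n$. This also holds for $n<n_0$, when both numbers lie in $[1,\kappa]$. By Proposition 2, $\Psi$ is within a factor $\kappa$ of $4^{-j}$ during round $n$.

Suppose that the net is in round $n$ after $s$ firings. By (11), $\tau_j/(4\kappa)\le s\le2\kappa\tau_{j+1}$. Since $4^{-j}=R(\tau_j)=4R(\tau_{j+1})$, we obtain

$$\frac1\kappa R(4\kappa s)\ \le\ \Psi\ \le\ 4\kappa\,R\Bigl(\frac s{2\kappa}\Bigr). \tag{12}$$

It remains to pass from firings to outer iterations. Let $s(k)$ be the number of firings in the first $k$ outer iterations. Always $s(k)\le(m+1)k$. We claim that there is $k_0$ such that

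$$s(k)\ge k/2\quad\text{and}\quad\Pi=O(\Psi)\qquad\text{for all }k\ge k_0. \tag{13}$$

For the cyclic and permuted orders, take $k_0=1$. Every outer iteration contains a firing, and the first one removes the pins.

For the greedy order we can also take $k_0=1$. Every selection fires a transition or removes a pin, and there are fewer than $m$ pins. Each remaining pin coefficient is at most the decrease made by the last firing, which is $O(\Psi)$ by Proposition 2.

For the uniform order, mark one enabled transition before each selection. The events that the marked transition is selected are independent, each with probability $1/(m+1)$. By the strong law of large numbers, $s(k)\ge k/2$ for all large $k$. Every pin is also selected eventually. The tail of $k_0$ is bounded independently of the rates.

By Proposition 1, $m\Delta_k=\Psi+\Pi$. Hence (12) gives the lower bound in (10) for all $k$, and (12) and (13) give the upper bound for $k\ge k_0$. For $k<k_0$ we use $\Delta_k\le\Delta_0=O(1)$, together with $R(k/K)\ge\frac14$ when $K\ge k_0$.

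The constant $K$ depends only on upper bounds for $n_0$ and $k_0$. With probability at least $1-\delta$, both are bounded in terms of $\delta$ alone. For the random orders this event depends only on the selections, not on the start.

Finally, every variable is monotone and bounded along the run, so $\xi_k$ converges. Since $\delta$ is arbitrary, $\Delta_k\to0$ almost surely, and the limit is a global minimizer. □

### 4.3 Comparison of the Orders

**Corollary 1** *In the setting of Theorem 2, divide the four orders arbitrarily into fast and slow ones. In each of the following cases there is a data set on which the fast orders satisfy $\Delta_k\le K4^{-k/K}$ and the slow orders behave as stated. For a random order, each assertion involving $K=K(\delta)$ holds with probability at least $1-\delta$.*

1. *Given positive numbers $\epsilon_k\to0$, the slow orders satisfy $\Delta_k/\epsilon_k\to\infty$ almost surely.*
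2. *Given an integer $q\ge1$, the data are rational and the slow orders almost surely satisfy $\Delta_k=\Theta(k^{-1/q})$.*
3. *Given an integer $\ell\ge1$, the data are rational with $O(\ell)$ bits, and the slow orders satisfy $\Delta_k\ge1/(4K)$ for all $k\le4^\ell/K$.*

*If the cyclic order is fast, then $\Delta_k\to0$ Q-linearly under every cyclic order.*

*Proof* Give the fast orders the rate $4^{-k}$. All digits on their tapes are $+1$. If the cyclic order is fast, then $\rho_n=2$ along every cyclic run, so $\Psi=O(\theta)$. Each outer iteration decreases $\Psi$ by at least $\theta/2$, which gives Q-linear convergence.

In case 1, choose $\tau_0=0$ and nondecreasing increments, all at least $1$, such that $\epsilon_k\le8^{-j}$ whenever $j\ge1$ and $k\ge\tau_j/j$. Interpolate $\log R$ linearly between the values $R(\tau_j)=4^{-j}$. If $\tau_j\le Kk<\tau_{j+1}$ and $j\ge K$, then $R(Kk)/\epsilon_k\ge2^j/4$. This tends to infinity for every $K$.

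In case 2, take $R(k)=(1+k)^{-1/q}$. Then $q_j=qj+q-1$, so the digits are eventually periodic and (8) is rational.

In case 3, take $R(k)=4^{-k/4^\ell}$. The tape consists of $\ell$ digits $-1$ followed by digits $+1$, so (8) has $O(\ell)$ bits. □

Our data sets contain repeated samples and exact zeros. Over a finite horizon neither is needed.

**Corollary 2** *Fix the four rates, $\delta$ and a horizon $\bar k$. All data sets with the same labels in some neighbourhood of the one in Theorem 2 satisfy (10) for $k\le\bar k$, with $2K$ in place of $K$ and with the same probability guarantees. In particular, a separation as in Corollary 1(3), up to any fixed horizon, holds on a nonempty open set of data sets.*

*Proof* For a random order, consider only selection sequences in the good event from the proof of Theorem 2. Suppose that there are violating runs on data sets that converge to ours. After passing to a subsequence, they share their first $\bar k(m+1)$ selections.

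Their C-SVM starts are bounded, and the optimality conditions of (2) are closed. We may therefore assume that the starts converge to a C-SVM start of our data set.

At such a start $J<\varepsilon^{-5}$. This inequality bounds $\alpha$. It also bounds $b$, because for large $|b|$ a whole class, of at least $\varepsilon^{-5}$ samples, is misclassified. So all iterates and global minimizers of the nearby problems lie in one compact set, and the optimal values converge.

Each subproblem along a run on our data set has a unique minimizer. By continuity and induction, the perturbed iterates converge to the unperturbed ones. The argument covers the linearized subproblems too, since no limiting margin is zero. A limit of greedy selections is again greedy. The limiting run thus violates (10) with the constant $K$, which is a contradiction. □

### 4.4 Other Discussions

Theorem 2 of [18] asserts Q-linear convergence on every data set. With exactly solved subproblems this does not hold, as one sees by making the cyclic order slow. The step that fails is inequality (21) of that paper, which bounds the distance to the limit by a fixed multiple of the progress in one outer iteration. Corollary 1 also shows that assuming the conclusion would not justify the random implementation. Q-linear convergence to a global minimizer under all cyclic orders implies no rate for either random order.

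Finite termination cannot be added to the behaviours that may be freely prescribed in Theorem 2. Every finite sequence of selections has positive probability under the uniform order. So if a cyclic or greedy run reaches a global minimizer in finitely many steps, the uniform order does the same with positive probability.

The nonconvexity of the ramp loss is not the source of the separation. With the pins and the inactive variables omitted, Sects. 3.3, 4.1 and 4.2 prove the same theorem for exact coordinate descent from $0$ on the convex piecewise linear function $\Phi$, in a fixed number of variables.

## 5 Conclusion

We have constructed data sets of fixed size on which the cyclic, permuted, uniform and greedy orders solve ramp-LPSVM from a C-SVM start at four independently prescribed admissible rates. For the linear kernel and exactly solved subproblems, none of these orders is therefore guaranteed to be competitive with any other on a given data set.

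The result concerns the worst case. The constants $m$ and $K$ are very large, general rates require real data, and the neighbourhood in Corollary 2 depends on the horizon. The construction uses kernel values of both signs, so it does not cover the Gaussian kernel. Whether the orders can be separated in the same way for that kernel remains open.
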